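# A tight worst-case lower bound for local, time-invariant, hold-last-packet optimization over lossy networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the resilient block Jacobi (RBJ) algorithm of Todescato, Bof, Cavraro, Carli and Schenato can be accelerated without leaving its architecture. We consider all smooth time-invariant algorithms in which agents see the network only through the last packet received on each link, and in which packets at equilibrium depend only on the solution within $R$ hops. Memory and packet size are unrestricted, and the designer knows the Hessian. The global cost is a strictly convex quadratic with the sparsity of the network, while the local costs need not be convex. For every fixed $R$, we prove that the optimal worst-case time constant of exponential stability is $\Theta(T\kappa\sqrt\Delta)$. Here $T\ge1$ bounds the number of consecutive losses, $\kappa\ge25$ the condition number after diagonal scaling, and $\Delta\ge4$ the degree. RBJ attains this order with an explicit step size. Without losses, the same class achieves $O(\sqrt\kappa)$. For least-squares estimation, where the local costs are convex, we obtain the lower bound $\Omega(T\sqrt{\kappa\Delta})$.

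## 1 Introduction

Large estimation problems in power grids and sensor networks are often divided among agents, each of which computes its own part of the solution by exchanging packets with its neighbors. When a packet is lost, the simplest remedy is to reuse the previous one. Todescato et al. [1] combine this remedy with a damped block Jacobi iteration. They establish local exponential convergence for small step sizes when bursts of losses have bounded length, and global convergence for quadratic costs. They do not quantify the rate, and they leave the choice of the step size open. Since Jacobi iterations are slow on ill-conditioned problems, one may hope to gain from momentum, preconditioning or multi-hop relaying.

A first line of related work concerns asynchronous iterations [2, 3]. It includes linear rates for gradient methods [4] and convergence regions for second-order Richardson iterations [5]. A second line concerns acceleration under delays. For a fixed delay $T$, Arjevani, Shamir and Srebro [6] prove that span methods need $\Omega(T\sqrt\kappa)$ iterations per digit of accuracy. Gürbüzbalaban et al. [7] show that the heavy-ball and Nesterov recursions miss this order, but that another time-invariant momentum recursion attains it. Thus the failure of particular methods says little about the class as a whole. Algorithms for time-varying delays are synthesized numerically in [8]. A third line concerns ADMM under random losses [9]. The strongest earlier lower bound that we know for fixed quadratic costs and unrestricted memory has the order $T\sqrt\kappa$ of [6].

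In this paper we study the following class, modeled on the architecture of [1] and made precise in Section 2.

**Definition 1 (Local hold algorithm).** In a *hold algorithm*, each agent keeps the last packet received from each neighbor and applies the same smooth map to its memory at every step. The map is not told the time or which packets have just arrived. The algorithm is *$R$-local* if, at equilibrium, each packet depends only on the components of the minimizer within $R$ hops of its sender. □

Our main result is that RBJ is worst-case optimal in this class, up to an absolute constant, for sparse strictly convex quadratics. For every $R$ we construct a problem on which every $R$-local hold algorithm has time constant $\Omega(T\kappa\sqrt\Delta)$, even if it is designed for that problem alone. For this class, the bound exceeds the order in [6] by a factor $\sqrt{\kappa\Delta}$. Our hard problem has nonconvex local costs, which the standing assumption of [1] permits. For least squares the gain over the order in [6] is $\sqrt\Delta$.

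The proof has two parts. First, an algorithm that is fast under all loss patterns must keep a unique linearized equilibrium when packets are multiplied by complex gains close to one. Second, on a suitable network, very small phase shifts destroy this uniqueness for every local algorithm.

Several tools come from earlier work. The conformal map of a slit plane is Tannenbaum's gain-margin technique [10], applied to optimization in [11]. The maximum principle for the spectral radius is due to Vesentini [12]. Our phase shifts are the magnetic twists of spectral graph theory, and their role resembles that of graph covers in the analysis of message passing by Ruozzi and Tatikonda [13]. Our losses follow a standard one-dependent hard-core process; see [14].

Section 2 formulates the problem and Section 3 gives a small example. Section 4 treats reliable communication. Section 5 states the results for lossy communication, and Section 6 concludes. The proofs are in the appendices.

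### 1.1 Mathematical Preliminaries

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, connected and bidirected, with $N$ vertices. The link from $i$ to $j$ is written $ij$. The set of neighbors of $i$ is $\mathcal N_i$, and $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. The *girth* is the length of a shortest cycle of the underlying undirected graph.

We write $\iota=\sqrt{-1}$, $\|\cdot\|$ for the Euclidean norm, and $r(\cdot)$ for the spectral radius. For $\alpha\in\mathbb C^{\mathcal E}$, the block diagonal matrix $[\alpha]$ multiplies the packet on link $e$ by the scalar $\alpha_e$.

If a square matrix function $F$ is holomorphic near the disc $|\lambda|\le t$, then [12]

$$r(F(0))\le\max_{|\lambda|=t}r(F(\lambda)).\tag{1}$$

To see this, apply the scalar maximum principle to $\operatorname{tr}F(\lambda)^n$ and use $r(F)=\limsup_n|\operatorname{tr}F^n|^{1/n}$.

## 2 Problem Formulation

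Agent $i$ owns a scalar variable $x_i$ and a private datum $b_i$. The agents minimize

$$J(x)=\sum_iJ_i=\tfrac12x^\top Hx-b^\top x,\qquad J_i=\tfrac12x_i\sum_{j\in\mathcal N_i^+}H_{ij}x_j-b_ix_i.\tag{2}$$

**Assumption 2 (Sparsity and strict convexity).** The matrix $H$ is symmetric positive definite, $H_{ii}=1$, and $H_{ij}=0$ for $j\notin\mathcal N_i^+$. □

The unit diagonal can always be obtained by rescaling the variables. Let $\mathcal P(\kappa,\Delta)$ be the set of such pairs $(\mathcal G,H)$ with condition number at most $\kappa$ and degrees at most $\Delta$.

In a hold algorithm, the memory of agent $i$ is $\sigma_i=(s_i,\{w_{ji}\}_{j\in\mathcal N_i})$. It consists of an internal state $s_i$ and one register $w_{ji}$ for each incoming link. The next state, the outgoing packets and the estimate are

$$s_i(t+1)=f_i(\sigma_i(t),b_i),\qquad m_{ij}(t)=g_{ij}(\sigma_i(t),b_i),\qquad x_i(t)=\chi_i(\sigma_i(t),b_i).\tag{3}$$

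With $\gamma_{ij}(t)\in\{0,1\}$ indicating delivery, the registers obey

$$w_{ij}(t+1)=\begin{cases}m_{ij}(t)&\text{if }\gamma_{ij}(t)=1,\\ w_{ij}(t)&\text{if }\gamma_{ij}(t)=0.\end{cases}\tag{4}$$

States and packets may have any finite dimension. The maps $f_i,g_{ij},\chi_i$ are $C^1$ and may depend in any way on $\mathcal G$, $H$ and the loss bound $T$ below.

**Assumption 3 ($R$-locality).** There is a $C^1$ map $u\mapsto\sigma^*(u)$, defined near $0\in\mathbb R^N$, with two properties.

1. For the data $b=Hu$, the memory $\sigma^*(u)$ is an equilibrium: every $s_i$ is unchanged, every packet $m_{ij}$ equals the register $w^*_{ij}(u)$, and the estimate is the minimizer $x=u$.
2. The value $w^*_{ij}(u)$ depends only on those $u_k$ with $\operatorname{dist}(i,k)\le R$. □

The loss model is that of [1].

**Assumption 4 (Persistent communication).** No link loses $T+1$ consecutive packets. □

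We call $\rho\in(0,1)$ a *guaranteed rate* if there are $\Gamma,\delta>0$ such that, for $b=0$,

$$\|\sigma(t)-\sigma^*(0)\|\le\Gamma\rho^t\|\sigma(0)-\sigma^*(0)\|\tag{5}$$

whenever $\|\sigma(0)-\sigma^*(0)\|<\delta$ and the losses satisfy Assumption 4. This is local exponential stability of the whole memory, the property through which convergence is analyzed in [1]. For linear algorithms the choice $b=0$ is immaterial.

The *time constant* $\tau_T$ is the infimum of $1/\ln(1/\rho)$ over the guaranteed rates, and is $+\infty$ if there are none.

**Remark 5 (On the class of algorithms).** Locality restricts only the equilibrium values of packets. Agents may exchange estimates, local gradients and filtered versions of them, and may relay them over a bounded number of hops. The class therefore contains hold implementations of stationary momentum methods of any order, polynomial preconditioners of bounded degree, and Schwarz methods with subdomains of bounded radius. Quantities that vanish at equilibrium may travel arbitrarily far. For example, all residuals may be sent to one agent, which applies $H^{-1}$ and returns corrections. □

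## 3 Motivating example: a ring of seven agents

Let $W$ be the adjacency matrix of the cycle $\mathbb Z_7$, and set

$$c=\cos\frac\pi7,\qquad \mu_0=\frac{2(1+c)}{\kappa-1},\qquad H=I+\frac{W}{2c+\mu_0}.$$

The extreme eigenvalues of $W$ are $2$ and $-2c$, so $H$ has condition number $\kappa$. The smallest one belongs to the traveling wave $v_j=e^{6\pi\iota j/7}$.

Multiply each entry $W_{j,j+1}$ by $e^{\iota\vartheta}$ and each entry $W_{j+1,j}$ by $e^{-\iota\vartheta}$. The eigenvalue of $v$ becomes $-2\cos(\pi/7-\vartheta)$, which changes to first order in $\vartheta$. Hence a phase of order $1/\kappa$ makes $H$ singular.

Informally, such phases arise when one direction of the ring loses more packets than the other. The mean delays then differ by order $T$, and a signal of frequency $\omega$ acquires a relative phase of order $\omega T$. This suggests an obstruction at the time scale $T\kappa$. Our proofs use the following property.

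**Definition 6 (Fragility).** The matrix $H$ is *$\eta$-fragile* if there are complex numbers $Z_{ij}$, one for each link, and a nonzero $v\in\mathbb C^N$ such that

$$Z_{ij}Z_{ji}=1,\qquad|Z_{ij}-1|\le\eta,\qquad v_i+\sum_{j\in\mathcal N_i}H_{ij}Z_{ij}v_j=0\quad\text{for all }i.\tag{6}$$

□

For $\kappa\ge25$ the ring is $(9/\kappa)$-fragile, by the last step of Appendix B with $d=K=1$. Theorem 7 below then gives $\tau_T\ge T\kappa/288$ for every $2$-local hold algorithm on this ring.

## 4 Reliable communication: the accelerated benchmark

Suppose that $T=0$. Each agent can compute its new estimate and transmit it in the same step. The heavy-ball iteration

$$x(t+1)=x(t)-\epsilon\,(Hx(t)-b)+\beta\,(x(t)-x(t-1))$$

is then a $0$-local hold algorithm. With Polyak's tuning [15], every $\rho$ between $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $1$ is a guaranteed rate. Therefore

$$\tau_0\le\sqrt\kappa/2\tag{7}$$

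on all of $\mathcal P(\kappa,\Delta)$, whatever the degree.

## 5 Unreliable communication: optimality of the Resilient Block Jacobi algorithm

In RBJ, agent $j$ sends to agent $i$ its estimate together with $\nabla_iJ_j$ and $\nabla^2_{ii}J_j$. For the costs (2) these derivatives are $\frac12H_{ij}x_j$ and $0$. Once every link has delivered a packet, the update is thus

$$x_i(t+1)=x_i(t)-\epsilon\Big(x_i(t)+\sum_{j\in\mathcal N_i}H_{ij}\widehat x^{(i)}_j(t)-b_i\Big),\tag{8}$$

where $\widehat x^{(i)}_j$ is the last estimate received from $j$. We identify RBJ with (8), which is a $0$-local hold algorithm.

### 5.1 Theoretical analysis of local hold algorithms

We begin with a bound for individual problems. Its second part covers independent losses whose probabilities are unknown and may differ between links.

**Theorem 7 (Lower bound for fragile problems).** *Let Assumption 2 hold, let $H$ be $\eta$-fragile, and let $\mathcal G$ have girth greater than $2R+2$.*

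*(i) For $T\ge1$, every $R$-local hold algorithm satisfies*

$$\tau_T\ge\frac{\lceil T/2\rceil}{16\,\eta}.$$

*(ii) Let $q,\rho\in(0,1)$. Suppose instead that packets are lost independently, with probability $q_e$ on link $e$. Consider a linear $R$-local hold algorithm such that, for $b=0$, $\|\mathbb E\sigma(t)\|=O(\rho^t)$ for every initial memory and every choice of $q_e\in[0,q]$. Then*

$$\frac1{\ln(1/\rho)}\ge\frac{q}{4(1-q)\,\eta}.$$

□

The proof is in Appendix A. To reach every radius $R$, we need fragile problems of large girth.

**Lemma 8 (Fragile networks of large girth).** *For integers $R\ge0$ and $\Delta\ge4$, and for $\kappa\ge25$, there is a pair $(\mathcal G,H)\in\mathcal P(\kappa,\Delta)$ such that $\mathcal G$ is regular with girth greater than $2R+2$, the condition number of $H$ is exactly $\kappa$, and $H$ is $43/(\kappa\sqrt\Delta)$-fragile. The graph depends only on $R$ and $\Delta$.* □

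The proof, in Appendix B, uses a random lift of a ring with signed parallel edges. The matching upper bound follows from the standard descent argument for delayed gradients [3, 4]. We give it in Appendix C to obtain the constants.

**Lemma 9 (Step size and rate of RBJ).** *Let Assumption 2 hold, let $\mu$ be the smallest eigenvalue of $H$, and let $\Lambda=\max_i\sum_j|H_{ij}|$. With*

$$\epsilon=\frac1{2(T+1)\Lambda},$$

*RBJ converges globally under Assumption 4, and $\tau_T\le4(T+1)\Lambda/\mu$.* □

**Theorem 10 (Worst-case optimality of RBJ).** *Let $T\ge1$, $R\ge0$ and $\Delta\ge4$ be integers, and let $\kappa\ge25$. There is a problem in $\mathcal P(\kappa,\Delta)$ on which every $R$-local hold algorithm has*

$$\tau_T\ge\frac{T\kappa\sqrt\Delta}{1400}.$$

*On every problem in $\mathcal P(\kappa,\Delta)$, RBJ with the step size of Lemma 9 has*

$$\tau_T\le9\,T\kappa\sqrt\Delta.$$

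*Proof.* The lower bound follows from Theorem 7(i) and Lemma 8, since $32\cdot43<1400$.

Each row of $H$ has at most $\Delta+1$ nonzero entries and Euclidean norm at most $\|H\|$. Hence $\Lambda\le\sqrt{\Delta+1}\,\|H\|$, and Lemma 9 gives $\tau_T\le4(T+1)\kappa\sqrt{\Delta+1}\le9T\kappa\sqrt\Delta$. □

Comparison with (7) shows that isolated losses ($T=1$) already remove acceleration, on networks of degree four. The same construction applies to the least-squares estimation problem that motivates [1].

**Corollary 11 (Partition-based least squares).** *Let $T,R,\Delta$ be as above and let $\kappa\ge625$. There is a network of degree at most $\Delta$ with convex local costs*

$$J_i=\tfrac12\Big(y_i-\sum_{j\in\mathcal N_i^+}M_{ij}x_j\Big)^2,$$

*where $M^\top M$ has condition number $\kappa$, on which every $R$-local hold algorithm has $\tau_T\ge T\sqrt{\kappa\Delta}/1400$. Here the private datum is $y_i$, and Assumption 3 is read with $y=Mu$.*

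*Proof.* Let $M$ be the matrix of Lemma 8 with condition number $\sqrt\kappa$. The minimizer solves $Mx=y$. An $R$-local hold algorithm for this problem is therefore one for (2) with $H=M$ and $b=y$. Apply Theorem 7(i). □

**Remark 12 (On the restrictions).** Neither locality nor time invariance can be dropped from Theorem 10. Without locality, each $b_k$ can be relayed to all agents along a spanning tree, and the memory reaches equilibrium in finite time. With a common clock, the agents can take one heavy-ball step every $T+2$ iterations, which gives a time constant of at most $(T+2)\sqrt\kappa/2$. Our results also do not cover update rules that react to packet arrivals, as in [9], or that use sequence numbers. □

## 6 Conclusions

For sparse strictly convex quadratics, no local hold algorithm improves on the worst-case time constant of RBJ by more than an absolute factor. The step size of Lemma 9 is order-optimal in this sense. More memory, longer packets and relaying over a fixed number of hops do not change the order. A faster method must use timing information, spread nonlocal data, or otherwise leave the smooth time-invariant class.

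The bounds concern the asymptotic exponential rate, not the time needed to reach a fixed accuracy. For convex local costs we have proved only the bound of Corollary 11, and we do not claim that RBJ is optimal there.

## Appendix A. Proof of Theorem 7

The proof uses a Schwarz lemma whose constant does not depend on the dimension of the packets.

**Lemma 13 (From real to complex link perturbations).** *Let $0<\varrho<1$ and $\mathcal D=\{|z|>\varrho\}\cup\{\infty\}$. Let $\Psi$ be a holomorphic matrix function on $\mathcal D$, acting on the stacked packets, with $\Psi(1)=0$. Suppose that $I+\Psi(z)[a]$ is invertible for all $z\in\mathcal D$ and all $a\in[-1,1]^{\mathcal E}$. Then, for every $\alpha\in\mathbb C^{\mathcal E}$,*

$$r\big(\Psi'(1)[\alpha]\big)\le\frac{2\|\alpha\|_\infty}{\ln(1/\varrho)}.$$

*Proof.* Fix $a\in[-1,1]^{\mathcal E}$. If $\Psi(z)[a]$ had a real eigenvalue $\zeta$ with $|\zeta|\ge1$, then $I+\Psi(z)[-a/\zeta]$ would be singular. Its spectrum therefore lies in

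$$\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$

The function $\psi(\zeta)=\zeta/(1+\sqrt{1-\zeta^2})$ maps $\Omega$ holomorphically into the open unit disc, with $\psi(0)=0$ and $\psi'(0)=1/2$. The function $\varphi(z)=\varrho(z-1)/(z-\varrho^2)$ maps $\mathcal D$ conformally onto that disc, with $\varphi(1)=0$ and $\varphi'(1)=\varrho/(1-\varrho^2)$.

By the holomorphic functional calculus,

$$F(\lambda)=\lambda^{-1}\psi\big(\Psi(\varphi^{-1}(\lambda))[a]\big)$$

is holomorphic on the disc, the singularity at $0$ being removable. Spectral mapping gives $r(F(\lambda))<1/|\lambda|$. Letting $t\uparrow1$ in (1) yields $r(F(0))\le1$. Now

$$F(0)=\frac{1-\varrho^2}{2\varrho}\,\Psi'(1)[a],\qquad \frac{1-\varrho^2}{2\varrho}=\sinh\ln\frac1\varrho\ge\ln\frac1\varrho.$$

By homogeneity,

$$r(\Psi'(1)[a])\le\frac{\|a\|_\infty}{\ln(1/\varrho)}\qquad\text{for all real }a.\tag{9}$$

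For complex $\alpha$, apply (1) on the unit disc to $\lambda\mapsto\Psi'(1)[\alpha+\lambda^2\bar\alpha]$. On $|\lambda|=1$ we have $\alpha+\lambda^2\bar\alpha=2\lambda\,\Re(\bar\lambda\alpha)$. So (9) bounds the spectral radius there by $2\|\alpha\|_\infty/\ln(1/\varrho)$. □

**Proof of Theorem 7.** We first derive a consequence of locality that serves both parts. We then construct the loss patterns for part (i) and apply Lemma 13. The last step proves part (ii).

*Linearization.* Set $b=0$ and linearize (3)–(4) at $\sigma^*(0)$. For a fixed loss pattern, (5) bounds the Jacobian of the map $\sigma(0)\mapsto\sigma(t)$ at the equilibrium by $\Gamma\rho^t$. Thus any guaranteed rate holds for the linearized system from all initial conditions, including complex ones. From now on, $\sigma,s,w,m$ denote the variables of the linearized system.

*A twisted equilibrium.* We claim that there is a nonzero memory $(s,w)$ such that one step leaves $s$ unchanged and produces packets satisfying

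$$w_{ij}=Z_{ji}\,m_{ij}\qquad\text{for every link }ij.\tag{10}$$

Let $\Pi_i$ and $P_{ij}$ be the Jacobians of $\sigma_i^*$ and $w^*_{ij}$ at $u=0$. Differentiating the identities in Assumption 3(1) gives the following fact. If $u\in\mathbb C^N$ satisfies the single equation $(Hu)_i=0$, then agent $i$, with memory $\Pi_iu$, leaves $s_i$ unchanged, emits the packets $P_{ij}u$, and outputs $u_i$.

Take $Z$ and $v$ from (6). Let $\pi(i,k)$ be the product of the numbers $Z$ along a shortest path from $i$ to $k$, with $\pi(i,i)=1$. For each agent $i$ define $u^i\in\mathbb C^N$ by

$$u^i_k=\begin{cases}\pi(i,k)\,v_k&\text{if }\operatorname{dist}(i,k)\le R+1,\\0&\text{otherwise.}\end{cases}$$

By (6), $(Hu^i)_i=0$. Give agent $i$ the memory $\sigma_i=\Pi_iu^i$. Then $s$ is unchanged and $m_{ij}=P_{ij}u^i$. The output is $v\ne0$, so the memory is nonzero. Since the register $w_{ij}$ belongs to agent $j$, it equals $P_{ij}u^j$.

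Let $j\in\mathcal N_i$ and $\operatorname{dist}(i,k)\le R$. Consider the closed walk that goes from $j$ to $i$, follows the chosen path to $k$, and returns to $j$ along the reverse of the chosen path from $j$ to $k$. Its length is at most $2R+2$, so its edges form a tree. It therefore crosses each edge equally often in both directions. As $Z_{ij}Z_{ji}=1$ on every edge, we get $\pi(j,k)=Z_{ji}\pi(i,k)$.

Hence $u^j$ and $Z_{ji}u^i$ agree on every coordinate on which $P_{ij}$ depends. This proves (10).

*Division of time into slots.* Let $\rho$ be a guaranteed rate, and put $h=\lceil T/2\rceil$ and $\varrho=\rho^h$. Slot $n$ consists of the times $nh,\dots,nh+h-1$. We use only loss patterns in which deliveries occur at the last time of a slot, so the registers are constant within each slot.

Write $s[n]=s(nh)$, $w[n]=w(nh)$ and $m[n]=m(nh+h-1)$. There are constant matrices $A,B,C,D$ such that

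$$s[n+1]=As[n]+Bw[n],\qquad m[n]=Cs[n]+Dw[n].\tag{11}$$

The packet $m_{ij}[n]$ is a function of the memory of agent $i$ alone. In particular, *$m_e[n]$ does not involve $w_e[n]$*. The twisted equilibrium satisfies $s=As+Bw$ and $m=Cs+Dw$.

*Random losses that satisfy Assumption 4.* Fix $\mathbf q=(q_e)\in[0,1/4]^{\mathcal E}$, and choose $p_e\in[0,1]$ with $p_e(1-p_e)=q_e$. Let $U_e[n]$, for $e\in\mathcal E$ and $n\ge-2$, be independent Bernoulli variables with mean $p_e$. For $n\ge-1$ set

$$\ell_e[n]=U_e[n]\,(1-U_e[n-1]).$$

Then $\mathbb E\ell_e[n]=q_e$, and $\ell_e$ never equals one twice in a row. Let link $e$ deliver at the end of slot $n\ge0$ exactly when $\ell_e[n]=0$. Every run of losses has length at most $2h-1\le T$, so every realization satisfies Assumption 4.

We claim that for $|z|>\varrho$ the equations

$$zs=As+Bw,\qquad m=Cs+Dw,\qquad zw=m-(1-z^{-1})[\mathbf q]\,m\tag{12}$$

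have only the zero solution.

Given a solution, set $s[0]=s$, $m[-1]=z^{-1}m$ and $m[-2]=z^{-2}m$. Define the random initial registers by the case $n=-1$ of

$$w_e[n+1]=m_e[n]-\ell_e[n]\,\big(m_e[n]-m_e[n-1]\big).\tag{13}$$

Run the linearized algorithm from this memory. By induction, (13) holds for all $n\ge0$. Indeed, if $\ell_e[n]=0$, the register receives $m_e[n]$. If $\ell_e[n]=1$, then $\ell_e[n-1]=0$, so the value being held is $m_e[n-1]$.

Let $\mathcal F_n$ denote the collection of all $U_f[n']$ with $f\in\mathcal E$ and $n'\le n$. By induction from (11) and (13):

- $s[n]$ and $m[n-1]$ are functions of $\mathcal F_{n-2}$;
- $w_f[n]$ is a function of $\mathcal F_{n-2}$ and $U_f[n-1]$.

Since $m_e[n]$ does not involve $w_e[n]$, the difference $m_e[n]-m_e[n-1]$ depends on neither $U_e[n-1]$ nor $U_e[n]$. It is thus independent of $\ell_e[n]$.

Taking expectations in (11) and (13), and using (12), we obtain

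$$\mathbb E(s[n],w[n])=z^n(s,w)\qquad\text{for all }n\ge0.$$

The initial memory takes finitely many values, so (5) makes the left side $O(\varrho^n)$. As $|z|>\varrho$, this forces $(s,w)=0$ and proves the claim.

*Application of Lemma 13.* Introduce an input $\xi$ and consider

$$zs=As+Bw,\qquad m=Cs+Dw,\qquad zw=m-\tfrac18(1-z^{-1})\,m+\xi.\tag{14}$$

By the claim with all $q_e=1/8$, this square system has a unique solution for $|z|>\varrho$. Write it as $m=G(z)\xi$. The matrix $G$ is rational, has no poles in $|z|>\varrho$, and tends to zero at infinity. Hence

$$\Psi(z)=\tfrac18(1-z^{-1})\,G(z)$$

is holomorphic on $\mathcal D$, with $\Psi(1)=\Psi(\infty)=0$ and $\Psi'(1)=G(1)/8$.

Suppose that $(I+\Psi(z)[a])m=0$ for some finite $z\in\mathcal D$ and some $a\in[-1,1]^{\mathcal E}$. The input $\xi=-\frac18(1-z^{-1})[a]m$ satisfies $G(z)\xi=m$. The corresponding solution of (14) solves (12) with $q_e=(1+a_e)/8\in[0,1/4]$, so $m=0$. The hypotheses of Lemma 13 therefore hold.

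By (10), the twisted equilibrium solves (14) at $z=1$ with $\xi=[\alpha]m$, where $\alpha_{ij}=Z_{ji}-1$. Its packet vector $m$ is nonzero, since otherwise $\xi=0$ and uniqueness would give $(s,w)=0$. Thus $1$ is an eigenvalue of $G(1)[\alpha]$, and

$$\frac18\le r(\Psi'(1)[\alpha])\le\frac{2\eta}{h\ln(1/\rho)}.$$

This proves (i).

*Independent losses.* For (ii), use (11) with $h=1$. The loss at time $t$ is independent of $\sigma(t)$, so

$$\mathbb Ew_e(t+1)=(1-q_e)\,\mathbb Em_e(t)+q_e\,\mathbb Ew_e(t).$$

Put $\nu=q/(2(1-q))$ and write $1/(1-q_e)=1+\nu+\nu a_e$. The range $q_e\in[0,q]$ corresponds to $a_e\in[-1,1]$. By hypothesis, for $|z|>\rho$ the equations

$$zs=As+Bw,\qquad m=Cs+Dw,\qquad(z-1)\big((1+\nu)I+\nu[a]\big)w=m-w$$

have only the zero solution.

Take $a=0$, add $\xi$ to the right side of the last equation, and write the solution as $w=\widetilde G(z)\xi$. Let $\Psi(z)=\nu(z-1)\widetilde G(z)$. As before, now with the input $\xi=-\nu(z-1)[a]w$, the matrix $I+\Psi(z)[a]$ is invertible for finite $z$ with $|z|>\rho$. It is also invertible at infinity, where $\Psi=\frac\nu{1+\nu}I$. So Lemma 13 applies with $\varrho=\rho$.

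The twisted equilibrium is a solution at $z=1$ with $\xi=w-m=[\alpha]w$, where now $\alpha_{ij}=1-Z_{ij}$. Uniqueness gives $w\ne0$. Hence $\nu$ is an eigenvalue of $\Psi'(1)[\alpha]$, and $\nu\le2\eta/\ln(1/\rho)$. This proves (ii). □

## Appendix B. Proof of Lemma 8

A *random $n$-lift* of a multigraph replaces each vertex by $n$ copies, and each edge by an independent uniform perfect matching between the corresponding copies. We use two published results.

- **Short cycles** [16, Lemma 5.1]. For a fixed connected loopless regular multigraph of degree at least three, the numbers of cycles of lengths $2,\dots,g$ in a random $n$-lift converge jointly to independent Poisson variables with finite means. In particular, the probability that the girth exceeds $g$ has a positive limit.
- **Spectrum** [17, Theorem 2]. Let $a_1,\dots,a_p$ be fixed square matrices, and let $S_1,\dots,S_p$ be independent uniform $n\times n$ permutation matrices. Restrict $\sum_k(a_k\otimes S_k+a_k^*\otimes S_k^*)$ to the orthogonal complement of the vectors $u\otimes\mathbf 1$. Its spectrum converges in probability, in Hausdorff distance, to the spectrum of the operator obtained by replacing the $S_k$ with the generators of a free group in its left regular representation.

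*The base graph.* Put $d=\lfloor\Delta/2\rfloor\ge2$ and $c=\cos(\pi/7)=0.90096\ldots$. Let $K$ be the least integer with the parity of $d$ such that

$$Kc>\sqrt{2d-1}.\tag{15}$$

Since $c^2d^2>2d-1$ for $d\ge2$, we have $1\le K\le d$. Also $K\le\sqrt{2d}/c+2\le3\sqrt d$.

Choose signs $\varepsilon_1,\dots,\varepsilon_d\in\{\pm1\}$ with sum $K$. Join each pair of consecutive vertices of $\mathbb Z_7$ by $d$ parallel edges carrying these signs.

*The lift.* A random $n$-lift has seven layers and is $2d$-regular. Let $W$ be its signed adjacency matrix. On vectors that are constant on each layer, the eigenvalues of $W$ are $2K\cos(2\pi l/7)$ for $l\in\mathbb Z_7$. The extreme ones are $2K$ and $-2Kc$, with eigenvectors $\mathbf 1$ and

$$v_i=e^{6\pi\iota l/7}\qquad\text{for }i\text{ in layer }l.$$

On the orthogonal complement, the limiting operator in [17] is a signed adjacency operator of a forest of $2d$-regular trees. Signs on a forest can be removed by a diagonal $\pm1$ conjugation, so this operator has norm $2\sqrt{2d-1}$ [18]. By (15), with probability tending to one, all the remaining eigenvalues of $W$ lie in $(-2Kc,2Kc)$.

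The girth exceeds $2R+2$ with probability bounded away from zero for large $n$, so some lift has both properties. Keep one connected component of it. The vectors $\mathbf 1$ and $v$ vanish nowhere, so the extreme eigenvalues remain $2K$ and $-2Kc$. Set

$$\mu_0=\frac{2K(1+c)}{\kappa-1},\qquad H=I+\frac{W}{2Kc+\mu_0}.$$

Then $H$ satisfies Assumption 2, and its condition number is $(2K+2Kc+\mu_0)/\mu_0=\kappa$.

*The twist.* For an edge of sign $\varepsilon$ joining $i$ in layer $l$ to $j$ in layer $l+1$, put $Z_{ij}=e^{\iota\varepsilon\vartheta}$ and $Z_{ji}=e^{-\iota\varepsilon\vartheta}$. At every vertex,

$$\sum_jW_{ij}Z_{ij}v_j=v_i\sum_{k=1}^d2\varepsilon_k\cos\Big(\frac{6\pi}7+\varepsilon_k\vartheta\Big)=-\Big(2Kc\cos\vartheta+2d\sin\frac\pi7\sin\vartheta\Big)v_i.$$

The last equation in (6) therefore holds whenever $\vartheta$ is a zero of

$$f(\vartheta)=\mu_0+2Kc(1-\cos\vartheta)-2d\sin\tfrac\pi7\sin\vartheta.$$

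We have $f(0)>0$. For $0\le\vartheta\le\pi/7$, the inequality $K\le d$ and the concavity of $\vartheta\mapsto\cos(\pi/7-\vartheta)$ give

$$f(\vartheta)\le\mu_0-2d\big(\cos(\tfrac\pi7-\vartheta)-c\big)\le\mu_0-\frac{14(1-c)}\pi\,d\,\vartheta\le\mu_0-0.441\,d\,\vartheta.$$

Let $\vartheta_0=9K/(d\kappa)$. Since $\kappa\ge25$, we have $\vartheta_0\le0.36<\pi/7$ and $\mu_0<3.961K/\kappa$. As $0.441\cdot9=3.969$, it follows that $f(\vartheta_0)<0$.

So $f$ has a zero $\vartheta\in(0,\vartheta_0)$. Using $K\le3\sqrt d$ and $d\ge2\Delta/5$, we conclude that

$$|Z_{ij}-1|\le\vartheta\le\frac{27}{\kappa\sqrt d}\le\frac{43}{\kappa\sqrt\Delta}.\qquad\square$$

## Appendix C. Proof of Lemma 9

By translation we may take $b=0$. Write

$$x(t+1)=x(t)-\epsilon g(t),\qquad g(t)=Hx(t)+e(t).$$

For $t\ge T+1$, every register in (8) contains a value $x_j(t')$ with $t-T-1\le t'\le t-1$. Taking absolute values entrywise,

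$$|e(t)|\le\epsilon\,|H|\sum_{k=t-T-1}^{t-1}|g(k)|.$$

The symmetric matrices $H$ and $|H|$ have norm at most $\Lambda$. By the Cauchy–Schwarz inequality and the choice of $\epsilon$,

$$\|e(t)\|^2\le\frac1{4(T+1)}\sum_{k=t-T-1}^{t-1}\|g(k)\|^2.$$

Let $V(t)=\frac12x(t)^\top Hx(t)$ and $\theta=1-\epsilon\mu$. We have

$$2g^\top Hx=\|g\|^2+\|Hx\|^2-\|e\|^2,\qquad\|Hx\|^2\ge2\mu V,\qquad\epsilon\Lambda\le\tfrac12.$$

Expanding $V(t+1)$ and using these relations gives

$$V(t+1)\le\theta V(t)-\frac\epsilon4\|g(t)\|^2+\frac{\epsilon}{8(T+1)}\sum_{k=t-T-1}^{t-1}\|g(k)\|^2.$$

Multiply by $\theta^{-t-1}$ and sum over $t$ from $T+1$ to any final time. Since $\theta^{T+1}\ge1-(T+1)\epsilon\mu\ge\frac12$, the total coefficient of $\|g(k)\|^2$ is nonpositive for every $k\ge T+1$. The remaining terms involve only $V(T+1)$ and $g(0),\dots,g(T)$. They are bounded by a constant times $\|\sigma(0)\|^2$, uniformly over loss patterns.

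Hence $V(t)\le\Gamma'\theta^t\|\sigma(0)\|^2$ for some constant $\Gamma'$. The registers hold values of $x$ at most $T+1$ steps old, so (5) holds globally with $\rho=\sqrt\theta$. Therefore

$$\tau_T\le\frac2{\epsilon\mu}=\frac{4(T+1)\Lambda}\mu.\qquad\square$$
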